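\documentclass{article}

\usepackage{mathptmx}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\inner}[1]{\langle {#1} \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bphia}{\tilde{\bphi}}
\renewcommand{\H}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\title{A Direct Proof of the Projection Bound for Kernel SVMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{CotterKeSr11} that bounds how
much the optimal SVM objective increases when the features are projected onto
a subspace. The original argument relies on a bound on the norm of the optimal
predictor, which comes from strong duality. We show that this ingredient can
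be dropped altogether. When a weight vector is projected, its regularization
penalty falls, and this saving offsets all but a bounded part of the added
loss. The proof uses no duality, convexity or minimizer, and it also gives the
best possible form of the bound.
\end{abstract}

\section{Introduction}\label{sec:introduction}

On large data sets, a linear support vector machine (SVM) is far cheaper to
train than a kernelized one. A common remedy is to project the kernel's
feature vectors onto a manageable subspace and run a linear solver there. One
then wants to know how much the projection costs in objective value.

\citet[Theorem~1]{CotterKeSr11} answered this question in their study of
Taylor features for the Gaussian kernel. The cost is at most the average
distance of the feature vectors from the subspace, divided by
$\sqrt{\lambda}$, where $\lambda$ is the regularization parameter. Their proof
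has two parts. The first bounds the added loss of a weight vector $\w$ by
$\|\w\|$ times the average distance. The second, which they quote from
\citet{ShalevSiSr07}, is that the optimal weight vector satisfies
$\|\w^*\|\le 1/\sqrt{\lambda}$. That inequality is proved there by strong
duality.

In this paper we remove the need for the second part. The added loss depends
only on the component of $\w$ that the projection discards, and it is at most
{\em linear} in the length of that component. Discarding the component also
saves a {\em quadratic} amount of regularization. The net change is therefore
bounded above uniformly in $\w$, and we need to know nothing about the optimal
predictor.

{\bf Related Work}
Splitting a weight vector into orthogonal parts and discarding one is the
standard proof of the Representer Theorem \citep{ScholkopfHeSm01}. There the
subspace contains the data, so the loss does not change. Our proof combines
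that argument with the Lipschitz and Cauchy--Schwarz estimate of
\citet{CotterKeSr11}.

Along the way we obtain a bound that is quadratic in the residuals. Bounds of
this kind are not new. \citet{FineSc01} obtained one in terms of the trace of
the error in the Gram matrix, by perturbing the dual problem.
\citet{YangLiMaJiZh12} and \citet[Lemma~2]{XuYaZhYa17} gave bounds in terms of
the spectral norm of this error. Section \ref{sec:comparison} compares our
argument with these approaches.

\section{Kernel Projections and the SVM Objective}\label{sec:projections}

Let $\bphi:\X\to\H$ map into a real Hilbert space, with kernel
$K(\x,\x')=\inner{\bphi(\x),\bphi(\x')}$. Given examples
$\x_1,\dots,\x_m\in\X$, labels $y_i\in\{\pm1\}$ and $\lambda>0$, the SVM
objective is:
\begin{equation}\label{eq:svm}
p(\w) = \frac{\lambda}{2}\|\w\|^2
+ \frac1m\sum_{i=1}^m \max\{0,\,1-y_i\inner{\w,\bphi(\x_i)}\}
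\end{equation}
Let $P$ be the projection onto a closed subspace $V\subseteq\H$ of any
dimension, and let $P^\perp=I-P$. As in \citet{CotterKeSr11}, projections are
orthogonal. The approximate features $\bphia=P\bphi$ have kernel
$\tilde K(\x,\x')=\inner{\bphia(\x),\bphia(\x')}$, and substituting them into
\eqref{eq:svm} gives an objective $\tilde p$ on $V$.

For $\w\in V$ we have $\inner{\w,P\bphi(\x)}=\inner{\w,\bphi(\x)}$, so
$\tilde p$ is just the restriction of $p$ to $V$. (Minimizing $\tilde p$ over
all of $\H$ would give the same value, since a component orthogonal to $V$
adds to the norm and changes no prediction.)

\begin{theorem}[\citealp{CotterKeSr11}]\label{thm:main}
The optimal values $p^*=\inf p$ and $\tilde p^*=\inf\tilde p$ satisfy:
\begin{equation*}
p^* \le \tilde p^* \le p^*+\epsilon,
\qquad\text{where}\qquad
\epsilon=\frac{1}{m\sqrt\lambda}\sum_{i=1}^m
\sqrt{K(\x_i,\x_i)-\tilde K(\x_i,\x_i)}
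\end{equation*}
\end{theorem}
By the Pythagorean theorem, the $i$th term of the sum is
$\|P^\perp\bphi(\x_i)\|$.

\begin{proof}
Since $\tilde p$ is the restriction of $p$ to $V$, we have
$0\le p^*\le\tilde p^*\le p(0)=1$. This gives the first inequality, and shows
that the gap $\Delta=\tilde p^*-p^*$ lies in $[0,1]$.

Take any $\w\in\H$ and put $t=\sqrt\lambda\,\|P^\perp\w\|$. Replacing $\w$ by
$P\w$ lowers the regularizer by exactly $t^2/2$, and moves the $i$th
prediction by:
\begin{equation*}
|\inner{P^\perp\w,\bphi(\x_i)}|
= |\inner{P^\perp\w,P^\perp\bphi(\x_i)}|
\le \|P^\perp\w\|\,\|P^\perp\bphi(\x_i)\|
\end{equation*}
The hinge loss is $1$-Lipschitz, so the average loss rises by at most
$\epsilon t$. Hence:
\begin{equation}\label{eq:key}
\tilde p^* \;\le\; p(P\w) \;\le\; p(\w)+\epsilon t-\frac{t^2}{2}
\;\le\; p(\w)+\frac{\epsilon^2}{2}
\end{equation}
Taking the infimum over $\w$ gives $\Delta^2\le\Delta\le\epsilon^2/2$, so
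$\Delta\le\epsilon$.
\end{proof}

This completes the proof of the theorem. The rest of the paper draws
consequences from it and compares it with earlier arguments.

\paragraph{The Best Possible Bound}

The proof gives $\Delta\le\epsilon/\sqrt2$ and $\Delta\le\epsilon^2/2$, which
is more than Theorem \ref{thm:main} asks for. The same two estimates in fact
determine the worst case exactly.

\begin{claim}\label{claim:sharp}
For any given $\lambda>0$ and $\epsilon\ge0$, the largest possible value of
$\tilde p^*-p^*$ is:
\begin{equation*}
h(\epsilon)=\max_{t\ge0}\left(\min\{\epsilon t,1\}-\frac{t^2}{2}\right)
=\begin{cases}
\epsilon^2/2 & \text{if } \epsilon\le1\\
1-1/(2\epsilon^2) & \text{if } \epsilon\ge1
\end{cases}
\end{equation*}
\end{claim}

\begin{proof}
The maximum is attained at $t=\epsilon$ in the first case and at
$t=1/\epsilon$ in the second. With $\w$ and $t$ as in the previous proof,
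\eqref{eq:key} gives $\tilde p^*-p(\w)\le\epsilon t-t^2/2$. From
$\tilde p^*\le1$ and $p(\w)\ge t^2/2$ we also get
$\tilde p^*-p(\w)\le1-t^2/2$. Thus $\tilde p^*-p(\w)\le h(\epsilon)$ for every
$\w$, and so $\Delta\le h(\epsilon)$.

For equality, let $P$ project $\R^2$ onto its first axis, and take a single
example with $y_1=1$ and $\bphi(\x_1)=(0,\epsilon\sqrt\lambda)$. Then
$\tilde p^*=1$, while $\w=(0,t/\sqrt\lambda)$ has
$1-p(\w)=\min\{\epsilon t,1\}-t^2/2$.
\end{proof}

The ratio $h(\epsilon)/\epsilon$ is largest at $\epsilon^2=3/2$. The smallest
constant $c$ for which $\Delta\le c\,\epsilon$ always holds is therefore
$(2/3)^{3/2}\approx0.544$.

\section{Application to Taylor Features}\label{sec:taylor}

\citet{CotterKeSr11} were interested in the Gaussian kernel
$K(\x,\x')=e^{-\|\x-\x'\|^2/2\sigma^2}$ on $\R^d$. Expanding
$e^{\inner{\x,\x'}/\sigma^2}$ as a power series shows that this kernel has a
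feature map with coordinates:
\begin{equation*}
\phi_{k,j}(\x)=\frac{e^{-\|\x\|^2/2\sigma^2}}{\sigma^k\sqrt{k!}}\,
x_{j_1}\cdots x_{j_k},
\qquad k\ge0,\quad j\in\{1,\dots,d\}^k
\end{equation*}
Their Taylor features of degree $r$ keep the coordinates with $k\le r$, which
is an orthogonal projection. Writing $z=\|\x\|^2/\sigma^2$ and using
$(r+1+n)!\ge(r+1)!\,n!$, we have:
\begin{equation*}
K(\x,\x)-\tilde K(\x,\x)
=e^{-z}\sum_{n=0}^\infty\frac{z^{r+1+n}}{(r+1+n)!}
\le\frac{z^{r+1}}{(r+1)!}
\end{equation*}
If $\|\x_i\|\le R$ for all $i$, then $\Delta\le\epsilon^2/2$ yields:
\begin{equation*}
\tilde p^*-p^*\le\frac{(R/\sigma)^{2r+2}}{2\lambda\,(r+1)!}
\end{equation*}
This is half the square of the bound that the statement of Theorem
\ref{thm:main} gives from the same estimate.

\section{Comparison with Earlier Arguments}\label{sec:comparison}

The original proof shows that
$\Delta\le\epsilon\sqrt\lambda\,\|\w^*\|$, and so it needs
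$\|\w^*\|\le1/\sqrt\lambda$. The easy estimate
$\frac\lambda2\|\w^*\|^2\le p(0)$ misses this by a factor of $\sqrt2$. To
recover the factor one can use strong duality, as \citet{ShalevSiSr07} do, or
use convexity to compare $\w^*$ with $s\w^*$ as $s\uparrow1$. Either way, one
must first obtain a minimizer and then make a separate argument about its
optimality. In our proof, the inequalities
$\epsilon t-t^2/2\le\epsilon^2/2$ and $\Delta^2\le\Delta$ replace that whole
stage.

The norm bound is not implicit in our argument. Our proof of Theorem
\ref{thm:main} applies to any nonnegative $1$-Lipschitz loss whose value at
zero is at most $1$, and for such losses the norm bound can fail. For example,
with $\lambda=1/3$ the one-dimensional objective
$\frac\lambda2w^2+\min\{1,\max\{0,2-w\}\}$ is minimized only at
$w=2>1/\sqrt\lambda$.

The spectral bound of \citet{XuYaZhYa17} reads, in our notation,
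$\Delta\le\|G-\tilde G\|_2/(2\lambda m)$, where $G$ and $\tilde G$ are the two
Gram matrices. As stated, it does not imply Theorem \ref{thm:main}. If exactly
one residual $P^\perp\bphi(\x_i)$ is nonzero, and its length is
$4\sqrt\lambda$, then the spectral bound is $8/m$ whereas $\epsilon=4/m$.

The method of comparing dual problems can, however, be adapted to give the
theorem. One first establishes the strong duality formula:
\begin{equation*}
p^*=\max_{\alpha\in[0,1]^m}\left(\frac1m\sum_{i=1}^m\alpha_i
-\frac1{2\lambda}\Big\|\frac1m\sum_{i=1}^m\alpha_iy_i\bphi(\x_i)\Big\|^2\right)
\end{equation*}
The Pythagorean theorem and the triangle inequality then show that projection
raises the dual objective by at most $\epsilon^2/2$. Inequality \eqref{eq:key}
reaches the same bound directly from the definition of $p$, with no duality
formula to establish. It also applies to every weight vector: projecting any
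predictor, however it was trained, adds at most $\epsilon^2/2$ to its
objective.

\section{Summary}\label{sec:summary}

The projection bound of \citet{CotterKeSr11} follows from the usual proof of
the Representer Theorem, carried out for a subspace that need not contain the
data. Keeping track of the decrease in the regularizer makes any bound on the
optimal predictor unnecessary. The resulting proof takes a few lines, holds
for nonconvex Lipschitz losses, and identifies the exact worst-case gap.

\end{document}
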